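# SHARP APPROXIMATE SOLVABILITY OF STRONGLY MONOTONE QUASIVARIATIONAL INEQUALITIES WITHOUT COMPACTNESS

Claude

*Autonomous unpublished manuscript*

Let $T$ be a strongly monotone Lipschitz operator with condition number $\kappa$ on a Hilbert space. Let $K(x)$ be nonempty closed convex sets depending on $x$ with Hausdorff–Lipschitz constant $L<1$. We ask how small a relative residual can be guaranteed for the associated quasivariational inequality at a point $x\in K(x)$. In infinite dimensions the answer is $\min\{1,L\sqrt{\log 2\kappa}\}$, up to absolute constants. For gradient operators the infimum is exactly $L$. If $K(x)=m(x)+C$ with $m$ itself $L$-Lipschitz, the answer is at most $2L$ for every $\kappa$, and this order is optimal once $\kappa L$ exceeds an absolute constant. For normalized problems in $\mathbb R^d$ with $\kappa$ above an absolute constant, the first of these thresholds also governs computation: a sufficiently large multiple of it is reached with a dimension-free number of evaluations of $T$, while a sufficiently small multiple costs deterministic methods exponentially many.

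## 1. INTRODUCTION

In a quasivariational inequality the constraint set $K(x)$ depends on the unknown. The classical existence theorems rest on compactness or on order; see Baiocchi and Capelo [3] and Chan and Pang [6]. When neither is available, the usual tool is the projection method.

Ding [7] formulated a set-valued problem with an arbitrary constraint mapping, but his existence theorems concern the translates $K(x)=m(x)+C$. They require the Lipschitz constant of $m$ to be $O(\kappa^{-2})$, where $\kappa$ is the condition number of the operator. Noor and Oettli [16] assumed instead that the projections $P_{K(x)}z$ are Lipschitz in $x$. Nesterov and Scrimali [15] raised the admissible constant to $1/\kappa$, and Wachsmuth [20] studied the sharpness of such smallness conditions. The same hypotheses appear in current work [11].

Two questions lie outside this theory. The first is what can be said when the sets $K(x)$ are only Lipschitz in the Hausdorff metric. This hypothesis is easy to check, for example for gradient constraints, but it makes the projections only $\frac12$-Hölder [2]. Kunze and Monteiro Marques [13] worked under it with an additional compactness assumption. The second question is what survives for translates when the constant exceeds $1/\kappa$.

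We answer both in terms of *$\theta$-solutions*: points $x\in K(x)$ that solve the inequality after $Tx$ is changed by a relative amount at most $\theta$. They are the exact solutions of a one-parameter family of Ding's set-valued problems. Let $T$ be strongly monotone and Lipschitz, let $K$ have nonempty closed convex values and Hausdorff–Lipschitz constant $L\in(0,1)$, and put
$$\Lambda=L\sqrt{\log_2(2\kappa)}.$$
With an absolute constant $c>0$, we prove the following.

1. A $100\Lambda$-solution always exists. In infinite dimensions, for all $L$ and $\kappa$, a $c\min\{1,\Lambda\}$-solution need not exist (Theorems 3.3 and 3.4).
2. If $T$ is a gradient, a $\theta$-solution exists for every $\theta>L$. In infinite dimensions this fails for every $\theta<L$, even for quasicomplementarity problems with $\kappa=1$ (Theorem 3.1).
3. If $K(x)=m(x)+C$ and $m$ is $L$-Lipschitz, a $2L$-solution exists, however large $\kappa$ is. In infinite dimensions the order $L$ is optimal when $\kappa L$ exceeds an absolute constant (Theorem 3.6).
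4. For normalized problems in $\mathbb R^d$, a $240\Lambda$-solution can be found with a number of evaluations of $T$ independent of $d$. For $\kappa$ above an absolute constant, deterministic methods need exponentially many evaluations to find a $c\min\{1,\Lambda\}$-solution (Theorem 3.5).

The question is analogous to Goebel's minimal displacement problem [9] for Lipschitz mappings. We know of no earlier sharp result of this type for quasivariational inequalities.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space, identified with its dual. The closed unit ball of any Hilbert space under discussion is denoted by $B$. For a nonempty closed convex set $C$ we write $P_C$, $d_C$ and $\mathcal N_C(x)$ for the projection, the distance function and the outward normal cone.

Given $T,A,K:H\to2^H$ and $g:H\to H$, the generalized strongly nonlinear quasivariational inequality of [7] asks for $x\in H$, $u\in T(x)$ and $v\in A(x)$ with
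$$g(x)\in K(x),\qquad \langle u-v,\,y-g(x)\rangle\ge0\quad\text{for all }y\in K(x).\tag{1}$$
We take $g=I$. If $g$ is onto and the hypotheses are stated with respect to $g$, this is only a change of variable.

We also take $T$ single-valued. This is forced when $T$ is monotone and Hausdorff–Lipschitz on $H$ with constant $\beta$: any $u,u'\in T(x)$ then satisfy $\langle u-u',y-x\rangle\le\beta\|y-x\|^2$ for all $y$, so $u=u'$ (compare Kenderov [12]).

Throughout, $0<\alpha\le\beta$, $\kappa=\beta/\alpha$ and
$$\langle Tx-Ty,x-y\rangle\ge\alpha\|x-y\|^2,\qquad\|Tx-Ty\|\le\beta\|x-y\|.\tag{2}$$
The sets $K(x)$ are nonempty, closed and convex, possibly unbounded. They are $L$-Lipschitz in the Hausdorff metric, with $0<L<1$; that is,
$$|d_{K(x)}(z)-d_{K(y)}(z)|\le L\|x-y\|\quad\text{for all }x,y,z\in H.\tag{3}$$

*Definition 2.1* — Put $D=\{x:x\in K(x)\}$ and, for $x\in D$,
$$\rho(x)=\operatorname{dist}\big(-Tx,\mathcal N_{K(x)}(x)\big).$$
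A point $x\in D$ is a *$\theta$-solution* if $\rho(x)\le\theta\|Tx\|$. Equivalently, $x$ solves (1) with $A(x)=\theta\|Tx\|B$.

*Special cases* — (a) The $0$-solutions are the solutions of the ordinary quasivariational inequality. Every point of $D$ is a $1$-solution.

(b) If $K(x)=m(x)+C$ and $C$ is a cone with dual cone $C^*$, the $0$-solutions are the solutions of the quasicomplementarity problem
$$x-m(x)\in C,\qquad Tx\in C^*,\qquad\langle Tx,x-m(x)\rangle=0.$$

(c) For $\theta<1$, the definition says that the force $-Tx$ vanishes or lies within the angle $\arcsin\theta$ of a normal. This is equilibrium under Coulomb friction with that friction angle.

We shall use three elementary facts. First, Moreau's decomposition gives, for $x\in C$ and $\sigma\ge0$,
$$\operatorname{dist}(-p,\mathcal N_C(x))\le\sigma\iff\langle p,y-x\rangle\ge-\sigma\|y-x\|\ \text{ for all }y\in C.\tag{4}$$
Second, for $q\ne0$ and $0\le\sigma<1$,
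$$\|p-q\|\le\sigma\|q\|\ \Longrightarrow\ p\neq0\text{ and the angle between $p$ and $q$ is at most }\arcsin\sigma.\tag{5}$$
Third, $\partial d_C(x)=\mathcal N_C(x)\cap B$ if $x\in C$, and $\partial d_C(x)=\{(x-P_Cx)/d_C(x)\}$ otherwise.

The next four lemmas are known.

*Lemma 2.1* (compare Nadler [14]) — The set $D$ is closed, and for each $x\in H$ there is $y\in D$ with $\|y-x\|\le d_{K(x)}(x)/(1-L)$. Either $T$ vanishes at a point of $D$, or $\inf_D\|T\|>0$.

Indeed, the steps of the iteration $x_{i+1}=P_{K(x_i)}x_i$ decrease by the factor $L$. Also, a sequence along which $T$ tends to zero is Cauchy by (2).

*Lemma 2.2* (Ekeland [8]) — Let $\psi:D\to\mathbb R$ be continuous and bounded below, $y_0\in D$ and $\sigma>0$. There is $x\in D$ such that $\psi(x)\le\psi(y_0)$ and $\psi(y)\ge\psi(x)-\sigma\|y-x\|$ for all $y\in D$.

*Lemma 2.3* (Nowak [17], Benyamini and Sternfeld [4]) — There is an absolute constant $\ell_0\ge1$ such that every infinite-dimensional Hilbert space admits an $\ell_0$-Lipschitz mapping $e$ into its unit sphere with $e(v)=v/\|v\|$ for $\|v\|\ge1$.

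It follows that $h_0=-e|_B$ satisfies
$$\|u-h_0(u)\|\ge\delta_0:=1/(\ell_0+1)\quad\text{for all }u\in B.\tag{6}$$
This is clear if $\|u\|\le1-\delta_0$. Otherwise $\|e(u)-u/\|u\|\|\le\ell_0\delta_0$, so $\|u+e(u)\|\ge1-\ell_0\delta_0=\delta_0$.

*Lemma 2.4* (Rubinstein [19], extending Hirsch, Papadimitriou and Vavasis [10]) — There are absolute constants $\ell_1\ge1$ and $\delta_1,c_1\in(0,1)$ with the following property for all large $p$. Suppose a deterministic algorithm finds, for every $\ell_1$-Lipschitz self-mapping $h$ of the Euclidean unit ball of $\mathbb R^p$, a point $u$ with $\|u-h(u)\|<\delta_1$. Then it uses at least $2^{c_1p}$ evaluations of $h$ in the worst case.

The construction in [19] is on a cube with the normalized Euclidean norm. Rescaling and composing with the projection onto the cube gives the form above. Lemma 2.4 is used only in Theorem 3.5(ii).

## 3. MAIN RESULTS

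We begin with gradient operators. We then introduce an algorithm, derive the general existence theorem from it, and prove that the resulting bound is sharp. Translates are treated last, by a different method.

*Lemma 3.1* — Let $x\in D$, $p\in H$ and $\sigma\ge0$. Suppose that
$$\langle p,y-x\rangle\ge-\sigma\|y-x\|-o(\|y-x\|)\quad\text{as }y\to x\text{ in }D.$$
Then $\operatorname{dist}(-p,\mathcal N_{K(x)}(x))\le L\|p\|+\sigma$.

PROOF : We first show that for each $b\in K(x)$ there are points $y$, arbitrarily close to $D$, with
$$\|y-b\|\le L\|y-x\|.\tag{7}$$
Fix an integer $q\ge1$ and put $a=(b-x)/q$, $y_0=x$, $z_0=b$, $w_0=0$. For $0\le i<q$ define
$$y_{i+1}=z_i-(q-i-1)a,\qquad z_{i+1}=P_{K(y_{i+1})}z_i,\qquad w_{i+1}=z_{i+1}-z_i.$$
Then $z_i\in K(y_i)$ and $y_{i+1}-y_i=w_i+a$. By (3), $\|w_{i+1}\|\le L\|w_i+a\|$, and so $\|w_i\|\le L\|a\|/(1-L)$.

The function $\chi(w)=\|w\|^2-L^2\|w+a\|^2$ is convex, and
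$$\sum_{i<q}\chi(w_i)\le\sum_{i<q}\big(\|w_i\|^2-\|w_{i+1}\|^2\big)\le0.$$
The mean of $w_0,\dots,w_{q-1}$ is $(y_q-b)/q$. Jensen's inequality therefore gives (7) for $y=y_q$. Moreover $d_{K(y_q)}(y_q)=\|w_q\|=O(1/q)$, so Lemma 2.1 proves the claim.

Now let $b\in K(x)$ with $b\ne x$, and put $u=(b-x)/\|b-x\|$. For $0<t\le1$, apply the claim to $x+t(b-x)$ to obtain a point $y(t)$ within $t^2$ of $D$. By (7),
$$\frac{t\|b-x\|}{1+L}\le\|y(t)-x\|\le\frac{t\|b-x\|}{1-L}.$$
Hence the unit vectors $u_t=(y(t)-x)/\|y(t)-x\|$ satisfy $\liminf_{t\to0}\langle p,u_t\rangle\ge-\sigma$. By (5), $u=c_tu_t+v_t$ with $0<c_t\le1$ and $\|v_t\|\le L$. Thus $\langle p,u\rangle\ge-\sigma-L\|p\|$, and (4) applies. ∎

*Remark 3.1* : Inequality (7) is an approximate form of the localization theorems of Beyn and Rieger [5] and Rieger and Weth [18]. The argument above needs neither compactness nor weak continuity.

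*Theorem 3.1* — Assume (2) and (3).

(i) If $T$ is a gradient, a $\theta$-solution exists for every $\theta>L$.

(ii) Let $\dim H=\infty$ and $0\le\theta<L$. There is a problem without $\theta$-solutions in which $T$ is an affine gradient with $\kappa=1$, and $K(x)=m(x)+C$ for a circular cone $C$.

PROOF : (i) By Lemma 2.1 we may assume $\tau=\inf_D\|T\|>0$. The potential of $T$ is strongly convex, hence bounded below. Apply Lemma 2.2 to it with $\sigma=(\theta-L)\tau$. At the resulting point, Lemma 3.1 gives $\rho(x)\le L\|Tx\|+\sigma\le\theta\|Tx\|$.

(ii) Write $H=E\times\mathbb R$ and take $e:E\to E$ from Lemma 2.3. Choose $\varphi\in(0,\pi/2)$ and small $r,\alpha>0$ such that $\theta<\sin(\varphi-\alpha)$ and $(1+r\ell_0)\sin\varphi\le L$. Put
$$C=\{(y,t):t\ge\|y\|\tan\varphi\},\qquad m(v,s)=(v-re(v),\,-r\tan\varphi),\qquad T(v,s)=(\alpha v,\,1+\alpha s).$$
The Hausdorff distance between $C$ and $C+(w,0)$ is $\|w\|\sin\varphi$, so (3) holds.

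Here $D=\{(v,s):s\ge0\}$, and $T\ne0$ on $D$. If $s>0$, the normal cone is $\{0\}$ and $\rho(x)=\|Tx\|$. If $s=0$, it is the ray through $(e(v)\sin\varphi,-\cos\varphi)$. The angle between this ray and $-Tx=(-\alpha v,-1)$ is at least $\varphi-\alpha$ when $\|v\|\le1$. It equals $\varphi+\arctan(\alpha\|v\|)$ when $\|v\|\ge1$. In all cases $\rho(x)\ge\sin(\varphi-\alpha)\|Tx\|>\theta\|Tx\|$. ∎

*Remark 3.2* : Thus no positive Hausdorff–Lipschitz constant guarantees a $0$-solution. This does not conflict with [7] or [15], because the mapping $m$ in (ii) has Lipschitz constant close to $1$.

The next lemma restores exact feasibility. It does not involve $T$.

*Lemma 3.2* — Let $L\le1/4$, $x\in K(a)$, $n\in\mathcal N_{K(a)}(x)$ and $\|x-a\|\le r$. There is $y\in D$ such that
$$\|y-x\|\le3r,\qquad\operatorname{dist}(n,\mathcal N_{K(y)}(y))\le4L\|n\|.$$

PROOF : Lemma 2.1 gives $y_0\in D$ with $\|y_0-x\|\le Lr/(1-L)$. If $n=0$, take $y=y_0$. Otherwise normalize $\|n\|=1$ and put
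$$\psi(z)=-\langle n,z-x\rangle+2L\|z-x\|.$$
For $z\in D$ we have $\langle n,z-x\rangle\le d_{K(a)}(z)\le L\|z-a\|$, and hence $\psi(z)\ge L(\|z-x\|-r)$. Also $\psi(y_0)\le(1+2L)Lr/(1-L)\le2Lr$.

Lemma 2.2 with $\sigma=L$ now gives $y\in D$ with $\|y-x\|\le3r$ and $\langle-n,z-y\rangle\ge-3L\|z-y\|$ for all $z\in D$. Apply Lemma 3.1. ∎

The following algorithm freezes the constraint at the previous iterate and replaces it by a distance penalty. It then adds proximal terms of increasing weight, keeping all the earlier ones.

*Algorithm 3.1* — Let $S:H\to H$ be $\alpha$-strongly monotone and Lipschitz. Choose $x^\circ\in D$ and $M>0$, and put $\varepsilon=2LM$. Choose integers $N\ge1$ and $J\ge0$ with $2^J\ge1+\|Sx^\circ\|/\varepsilon$. Set $x_{-J-1}=x^\circ$. For $k=-J,\dots,N$, define
$$\lambda_k=2^{\max\{k,0\}}\alpha,\qquad S_kx=Sx+\sum_{0\le i<k}\lambda_i(x-x_i),$$
and find $x_k$ and $n_k$ such that
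$$n_k\in M\,\partial d_{K(x_{k-1})}(x_k),\qquad\|S_kx_k+n_k\|\le\varepsilon.\tag{8}$$

Each step can be carried out by projections. If $S$ is $\kappa'\alpha$-Lipschitz, then $S_k$ is $\lambda_k$-strongly monotone and $\kappa'\lambda_k$-Lipschitz. Put $C=K(x_{k-1})$ and $t=1/(\kappa'^2\lambda_k)$, and iterate
$$y_{i+1}=\Pi(y_i-tS_ky_i),\qquad \Pi z=z+\min\{1,tM/d_C(z)\}\,(P_Cz-z).\tag{9}$$
Here $\Pi$ is the proximal mapping of $tMd_C$, with $\Pi z=z$ on $C$. So (9) is a contraction with factor $(1-\kappa'^{-2})^{1/2}$. Its fixed point is the unique *exact step*, for which $S_kx_k+n_k=0$.

*Theorem 3.2* — Under (3), every run of Algorithm 3.1 satisfies
$$\|x_N-x_{N-1}\|\le\frac{8LM}{2^N\alpha},\qquad\|Sx_N+n_N\|\le8LM\sqrt N.$$

PROOF : Let $n\in M\partial d_{K(a)}(x)$ and $n'\in M\partial d_{K(a')}(x')$. Adding the two subgradient inequalities and using (3) gives
$$\langle n-n',x-x'\rangle\ge-\varepsilon\|a-a'\|.\tag{10}$$

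Put $q_k=S_kx_k+n_k$ and $\xi_k=\lambda_k\|x_k-x_{k-1}\|/\varepsilon$. Since $0\in\partial d_{K(x^\circ)}(x^\circ)$, strong monotonicity gives $\xi_{-J}\le1+\|Sx^\circ\|/\varepsilon\le2^J$.

For $k>-J$ we have $S_kx_{k-1}=S_{k-1}x_{k-1}$. Hence, by (10),
$$\langle q_k-q_{k-1},x_k-x_{k-1}\rangle\ge\lambda_k\|x_k-x_{k-1}\|^2-\varepsilon\|x_{k-1}-x_{k-2}\|.$$
It follows that $\xi_k^2\le2\xi_k+(\lambda_k/\lambda_{k-1})\xi_{k-1}$, and so
$$\xi_k\le\max\Big\{4,\ \frac{\lambda_k}{2\lambda_{k-1}}\,\xi_{k-1}\Big\}.\tag{11}$$
The coefficient of $\xi_{k-1}$ is $\frac12$ for $k\le0$ and $1$ for $k\ge1$. Therefore $\xi_k\le4$ for $0\le k\le N$, which proves the first estimate.

For the second, we compare the last iterate with each earlier one. Put
$$f_s=S_sx_N+n_N,\qquad w_s=\lambda_s(x_N-x_s),$$
so that $f_{s+1}=f_s+w_s$ for $0\le s<N$. The bounds on $\xi_s$ and $\xi_N$ give $\lambda_s\|x_{N-1}-x_{s-1}\|\le\|w_s\|+6\varepsilon$. By (10) and the strong monotonicity of $S_s$,
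$$\langle f_s-q_s,w_s\rangle\ge\|w_s\|^2-\varepsilon(\|w_s\|+6\varepsilon).$$
Thus $\langle f_s,w_s\rangle\ge\|w_s\|^2-2\varepsilon\|w_s\|-6\varepsilon^2\ge-7\varepsilon^2$, and
$$\|f_s\|^2=\|f_{s+1}\|^2-2\langle f_s,w_s\rangle-\|w_s\|^2\le\|f_{s+1}\|^2+14\varepsilon^2.$$
Since $\|f_N\|\le\varepsilon$, we obtain $\|f_0\|^2\le(1+14N)\varepsilon^2\le16N\varepsilon^2$. ∎

*Remark 3.3* : Accumulating proximal terms with doubling weights is the recursive regularization used by Allen-Zhu [1] in stochastic convex optimization. Its role here is to make the errors caused by the motion of $K$ add in squares.

*Theorem 3.3* — Under (2) and (3), a $100\Lambda$-solution exists. Consequently (1), with $g=I$, is solvable for every set-valued $A$ such that $A(x)\supset100\Lambda\|Tx\|B$ on $D$.

PROOF : Put $N=\lceil\log_2(8\kappa)\rceil$ and $\omega=L\sqrt N$, so that $L\le\omega\le2\Lambda$. We find a $50\omega$-solution. We may assume $\omega<1/50$ and, by Lemma 2.1, $\tau=\inf_D\|T\|>0$. After a translation, $0\in D$.

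Let $R=\|T0\|/\alpha$, so that $\langle Tx,x\rangle\ge0$ whenever $\|x\|\ge R$. Put $b(x)=\beta(x-P_{RB}x)$ and $S=T+b$. Let $M$ range over an interval $[M_0,M_1]$ with
$$0<M_0<\tau/2,\qquad M_1>3(\|T0\|+\beta R).$$
Run Algorithm 3.1 with exact steps, with $x^\circ=0$, and with one value of $J$ valid on the whole interval. Write $x=x_N$, $a=x_{N-1}$, $n=n_N$ and $f=Sx+n$. By Theorem 3.2,
$$\|x-a\|\le r:=LM/\beta,\qquad\|f\|\le8\omega M.$$

*Step 1. The added term is small.* If $\|x\|\le\max\{R,r\}$, then $\|b(x)\|\le LM$. Otherwise $\langle Tx,x\rangle\ge0$ and
$$-\langle n,x\rangle\le Md_{K(a)}(0)\le LM\|a\|\le2LM\|x\|.$$
In that case $\|b(x)\|\,\|x\|=\langle f-Tx-n,x\rangle\le(\|f\|+2LM)\|x\|$. In both cases,
$$\|b(x)\|\le10\omega M,\qquad\|Tx+n\|\le18\omega M.\tag{12}$$

*Step 2. The output is continuous in $M$.* Use primes for the run with parameter $M'$. The difference $S_k-S_k'$ is the constant vector $c_k=\sum_{0\le i<k}\lambda_i(x_i'-x_i)$. Applying (10) to $n_k$ and $(M/M')n_k'$ gives
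$$\alpha\|x_k-x_k'\|^2\le\big(\|c_k\|+|M-M'|\big)\|x_k-x_k'\|+2LM\|x_{k-1}-x_{k-1}'\|.$$
By induction, each $x_k$ is continuous in $M$. Hence so is $n=-S_Nx_N$.

*Step 3. Choice of $M$.* The sets
$$I_1=\{M:\|n\|=M\},\qquad I_2=\{M:x\in K(a)\}$$
are closed. They cover $[M_0,M_1]$, by the formula for $\partial d_C$.

If $M\in I_1$, then (12) gives
$$(1-18\omega)M\le\|Tx\|\le\|T0\|+\beta R+\|b(x)\|\le\|T0\|+\beta R+10\omega M.$$
Hence $M_1\notin I_1$.

If $M\in I_2$, then Lemma 3.2, (2) and (12) give $y\in D$ with
$$\|Ty+n\|\le21\omega M,\qquad\rho(y)\le25\omega M.\tag{13}$$
In particular $\tau\le\|Ty\|\le2M$. Hence $M_0\notin I_2$.

Both sets are therefore nonempty, and by connectedness they have a common point $M$. For this $M$, (13) gives $\|Ty\|\ge(1-21\omega)M\ge M/2$. Thus $\rho(y)\le50\omega\|Ty\|$. ∎

We next show that the factor $\sqrt{\log 2\kappa}$ is necessary. The construction places $N$ fixed point problems at $N$ different scales. Their residuals add in squares, while the Lipschitz constant of $K$ does not grow with $N$.

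*Lemma 3.3* — Let $E$ be a Hilbert space and let $h$ be an $\ell$-Lipschitz self-mapping of its unit ball, with $\ell\ge1$. Let $0<\delta\le1$, $N\ge1$ and
$$\theta=\frac\delta4\min\Big\{\frac{L\sqrt N}{6\ell},\ \frac{\delta}{10\ell}\Big\}.$$
There are $T$ and $K$ on $E^N\times\mathbb R$ satisfying (2) and (3), with $\kappa=(2\ell+1)2^{N-1}$, such that:

(a) $K$ does not depend on $h$, and one evaluation of $T$ costs $N$ evaluations of $h$;

(b) $\frac12\le\|T\|\le2$ on $\bigcup_xK(x)$;

(c) for every $\theta$-solution $(v_1,\dots,v_N,s)$, one of the points $u_j=2^{j-1}v_j\in B$ satisfies $\|u_j-h(u_j)\|<\delta$.

PROOF : Put $\eta=4\theta/(\delta\sqrt N)$, so that $6\ell\eta\le L$ and $\eta\sqrt N\le\delta/(10\ell)$. Put $r_j=2^{1-j}$ and $V=\prod_{j=1}^Nr_jB$. The diameter of $V$ is less than $3$. Define a concave function and its tangent planes by
$$\gamma(v)=-\frac\ell2\sum_j\frac{\|v_j\|^2}{r_j},\qquad G_w(y)=\gamma(w)+\langle\nabla\gamma(w),y-w\rangle.$$
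We claim that, for $y,w\in V$,
$$0\le G_w(y)-\gamma(y)=\frac\ell2\sum_j\frac{\|y_j-w_j\|^2}{r_j}\le3\ell\|y-w\|.\tag{14}$$
Let $d=\|y-w\|>0$. The indices with $r_j\ge d/2$ contribute at most $2d$ to the sum. The others contribute at most $\sum_{r_j<d/2}4r_j\le4d$. This proves (14).

For $v,y\in V$ set
$$\phi_v(y)=\sup_{w\in V}\big(G_w(y)-6\ell\|w-v\|\big).$$
This is a convex Lipschitz function of $y$. Since $-\ell\le\gamma\le0$ on $V$, we have
$$-\ell\le\phi_v\le9\ell,\qquad|\phi_v-\phi_{v'}|\le6\ell\|v-v'\|.$$
Furthermore, by (14),
$$G_w(y)-G_v(y)=G_w(v)-\gamma(v)+\langle\nabla\gamma(w)-\nabla\gamma(v),y-v\rangle\le\ell\Big(3+\frac{\|y-v\|}{r_N}\Big)\|w-v\|.$$
Consequently
$$\phi_v(y)=G_v(y)\quad\text{whenever }\|y-v\|\le3r_N.\tag{15}$$

For $(v,s)\in E^N\times\mathbb R$, write $u_j=v_j/r_j$ and define
$$K(v,s)=\{(y,t):y\in V,\ \ \eta\,\phi_{P_Vv}(y)\le t\le10\ell\eta\},$$
$$T(v,s)=\Big(\big(\eta[(\ell+1)u_j-h(P_Bu_j)]\big)_{j=1}^N,\ 1+\eta s\Big).$$
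Moving points vertically shows that $K$ satisfies (3) with constant $6\ell\eta\le L$. The $j$th block of $T$ is $(\eta/r_j)$-strongly monotone and $((2\ell+1)\eta/r_j)$-Lipschitz. This gives (2) with $\alpha=\eta$ and the stated $\kappa$. Property (a) is clear. On $\bigcup_xK(x)$ we have $|\eta s|\le10\ell\eta^2\le\delta^2/(10\ell)$, and the $E^N$-part of $T$ has norm at most $(\ell+2)\eta\sqrt N\le3/10$. This gives (b).

Let $x=(v,s)$ be a $\theta$-solution. There is $n=(n',-\tau)\in\mathcal N_{K(x)}(x)$ with
$$\|Tx+n\|\le2\theta=\eta\delta\sqrt N/2\le\delta^2/(20\ell).$$
The last coordinate gives $|\tau-1|\le3\delta^2/(20\ell)$. In particular $\tau>0$, so $x$ lies on the lower boundary of $K(x)$; that is, $s=\eta\gamma(v)$.

By (15), the points $(y,\eta G_v(y))$ belong to $K(x)$ for $y\in V$ near $v$. Testing $n$ against them shows that $b=n'-\tau\eta\nabla\gamma(v)$ belongs to $\mathcal N_V(v)$. Thus $b_j\in\mathcal N_B(u_j)$, and so $\langle b_j,u_j-h(u_j)\rangle\ge0$. The $j$th block of $Tx+n$ equals
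$$\eta(u_j-h(u_j))+b_j+\eta\ell(1-\tau)u_j.$$
Its norm is at least $\eta\big(\|u_j-h(u_j)\|-3\delta^2/20\big)$. Some block has norm at most $\eta\delta/2$, and (c) follows. ∎

*Theorem 3.4* — There is an absolute constant $c>0$ with the following property. If $\dim H=\infty$, $0<L<1$ and $\kappa\ge1$, then some problem satisfying (2) and (3) has no $c\min\{1,\Lambda\}$-solution.

PROOF : If $\kappa<2\ell_0+1$, then $\Lambda$ is at most an absolute multiple of $L$, and Theorem 3.1(ii) applies. Otherwise let $N$ be the largest integer with $(2\ell_0+1)2^{N-1}\le\kappa$. Then $\log_2(2\kappa)\le N\log_2(8\ell_0+4)$. Identify $H$ with $H^N\times\mathbb R$ and apply Lemma 3.3 with $h=h_0$, $\ell=\ell_0$ and $\delta=\delta_0$. By (6), there is no $\theta$-solution for the value of $\theta$ given there. ∎

In $\mathbb R^d$, call a problem satisfying (2) and (3) *normalized* if $\frac12\le\|T\|\le2$ on $\bigcup_xK(x)$. This union is then bounded, so a $0$-solution exists [6]. The threshold now appears in the cost of finding approximate solutions. We regard $K,L,\alpha,\beta$ as known and count only evaluations of $T$.

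*Theorem 3.5* — (i) For normalized problems, a $240\Lambda$-solution can be found deterministically with $O(\kappa^2\log^2(2\kappa/L))$ evaluations of $T$. The implied constant is absolute.

(ii) There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $0<L<1$, and let $d$ be sufficiently large in terms of $\kappa$. Any deterministic method that finds a $c\min\{1,\Lambda\}$-solution of every normalized problem in $\mathbb R^d$ uses at least $2^{cd/\log\kappa}$ evaluations of $T$ in the worst case.

PROOF : (i) Take $N$ and $\omega$ as in Theorem 3.3. If $\omega\ge1/50$, any point of $D$ will do. Otherwise run Algorithm 3.1 with $S=T$, $M=4$ and $J=\lceil\log_2(1/L)\rceil$.

Put $C=K(x_{N-1})$. If $x_N\notin C$, then $n_N=4\nu$, where $\nu$ is the unit vector along $x_N-P_Cx_N$. Monotonicity then gives
$$\|Tx_N+n_N\|\ge4+\langle T(P_Cx_N),\nu\rangle\ge2,$$
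contrary to Theorem 3.2. So $x_N\in C$. Lemma 3.2, with $r=LM/\beta$, gives $y\in D$ such that
$$\rho(y)\le(8\omega+3L+4L)M\le60\omega\le240\Lambda\|Ty\|.$$
Neither the choice of $x^\circ$ nor this last step uses $T$.

It remains to count the iterations (9), started at $y_0=x_{k-1}$. The exact step is an admissible choice of $x_k$. By (11) and $\xi_{-J}\le1+1/(4L)$, it lies within $\varepsilon/(L\lambda_k)$ of $y_0$. The vector $n=(y_i-y_{i+1})/t-S_ky_i$ belongs to $M\partial d_{K(x_{k-1})}(y_{i+1})$, and
$$\|S_ky_{i+1}+n\|\le2\kappa^2\lambda_k\|y_{i+1}-y_i\|\le4\kappa^2(1-\kappa^{-2})^{i/2}\,\varepsilon/L.$$
So $O(\kappa^2\log(2\kappa/L))$ iterations achieve (8). There are $J+N+1=O(\log(2\kappa/L))$ steps.

(ii) Put $\kappa_0=2\ell_1+1$. Let $N$ be the largest integer with $\kappa_02^{N-1}\le\kappa$, and let $p=\lfloor(d-1)/N\rfloor$. Apply Lemma 3.3 with $E=\mathbb R^p$, $\ell=\ell_1$ and $\delta=\delta_1$. On any remaining coordinates, take the constraint $\{0\}$ and the operator $\eta I$.

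A method using $q$ evaluations of $T$ then finds $u$ with $\|u-h(u)\|<\delta_1$ using at most $N(q+1)$ evaluations of $h$. Lemma 2.4 gives $N(q+1)\ge2^{c_1p}$. Since $N$ is comparable to $\log\kappa$, the assertion follows. ∎

We now return to the constraint sets of [7]. When $m$ itself is Lipschitz with a small constant, the logarithm disappears. The proof uses random proximal centres and charges the loss at each scale to the variance of the multiplier created at that scale.

*Theorem 3.6* — Let $T$ satisfy (2), and let $K(x)=m(x)+C$, where $C$ is nonempty, closed and convex and $m$ is $L$-Lipschitz, $0<L<1$.

(i) A $2L$-solution exists, for every $\kappa$.

(ii) If $\dim H=\infty$ and $\kappa L\ge2\ell_0$, some problem of this form has no $\theta$-solution for any $\theta<\delta_0L/(2\ell_0)$.

PROOF : (i) We may assume $L<1/2$. In Steps 1–3 we also assume that $C$ is bounded. Then $D$ is bounded. Let $Z$ be its closed convex hull and $\Delta$ the diameter of $Z$.

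Call $(x,n)$ *admissible* if $x\in D$ and $n\in\mathcal N_C(x-m(x))$. We consider random admissible pairs taking finitely many values. Write
$$\operatorname{Cov}(X,Y)=\mathbb E\langle X-\mathbb EX,Y-\mathbb EY\rangle=\tfrac12\mathbb E\langle X-X',Y-Y'\rangle,$$
where $(X',Y')$ is an independent copy of $(X,Y)$, and $\operatorname{Var}X=\operatorname{Cov}(X,X)$. The second expression shows that
$$\operatorname{Var}m(x)\le L^2\operatorname{Var}x,\qquad\operatorname{Cov}(n,x-m(x))\ge0.$$
Put $Q=-\operatorname{Cov}(n,m(x))$. If $S$ is $\lambda$-strongly monotone and $f=Sx+n$, then
$$\operatorname{Cov}(f,x)\ge\lambda\operatorname{Var}x-Q.\tag{16}$$
Call $(S,\lambda)$ *good* if for every $\delta>0$ some random admissible pair satisfies
$$\|\mathbb Ef\|\le\delta,\qquad\mathbb E\|f\|^2+2\lambda Q\le2L^2\operatorname{Var}n+\delta.\tag{17}$$

*Step 1. If $S$ is $\lambda$-strongly monotone and $(S+\lambda(\cdot-a),2\lambda)$ is good for every $a\in Z$, then $(S,\lambda)$ is good.*

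Fix $\delta\in(0,1)$. For each $a\in Z$ choose a law $\pi_a$ satisfying (17) for $(S+\lambda(\cdot-a),2\lambda)$. Let $\bar x(a)\in Z$ be the mean of $x$ under $\pi_a$. Starting from any $a_0\in Z$, put
$$g_t=a_t-\bar x(a_t),\qquad a_{t+1}=a_t-\delta g_t\in Z.$$
Take an integer $q\ge\delta^{-2}$. Draw $t$ uniformly from $\{0,\dots,q-1\}$, and then draw $(x,n)$ from $\pi_{a_t}$.

Summing the recursion, and also the identities
$$\|a_{t+1}-z\|^2=\|a_t-z\|^2-2\delta\langle g_t,a_t-z\rangle+\delta^2\|g_t\|^2,$$
we obtain
$$\|\mathbb Eg_t\|\le\Delta\delta,\qquad\mathbb E\langle g_t,a_t-z\rangle\le\Delta^2\delta\quad\text{for all }z\in Z.\tag{18}$$

Put $f=Sx+n$ and $\tilde f=f+\lambda(x-a_t)$. Below, the constants in $O(\delta)$ depend only on $\lambda$ and $\Delta$. We have $\mathbb E[f\mid t]=\lambda g_t+\mathbb E[\tilde f\mid t]$, and the last term has norm at most $\delta$. By (18), $\|\mathbb Ef\|=O(\delta)$ and $\mathbb E\langle f,a_t-\mathbb Ex\rangle\le O(\delta)$. With (16), this gives
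$$\mathbb E\langle f,x-a_t\rangle\ge\lambda\operatorname{Var}x-Q-O(\delta).$$
Since $\|\tilde f\|^2\ge\|f\|^2+2\lambda\langle f,x-a_t\rangle$, it follows that
$$\mathbb E\|f\|^2+2\lambda Q\le\mathbb E\|\tilde f\|^2+4\lambda Q-2\lambda^2\operatorname{Var}x+O(\delta).\tag{19}$$

Let $\bar n=\mathbb E[n\mid t]$, and let $Q_t$ be the value of $Q$ under $\pi_{a_t}$. Then $Q=\mathbb EQ_t-\operatorname{Cov}(\bar n,m(x))$, and
$$-4\lambda\operatorname{Cov}(\bar n,m(x))\le4\lambda L\sqrt{\operatorname{Var}\bar n\,\operatorname{Var}x}\le2L^2\operatorname{Var}\bar n+2\lambda^2\operatorname{Var}x.$$
The choice of $\pi_a$ gives
$$\mathbb E\|\tilde f\|^2+4\lambda\,\mathbb EQ_t\le2L^2\,\mathbb E\operatorname{Var}(n\mid t)+\delta.$$
Because $\mathbb E\operatorname{Var}(n\mid t)+\operatorname{Var}\bar n=\operatorname{Var}n$, the right side of (19) is at most $2L^2\operatorname{Var}n+O(\delta)$. This proves Step 1.

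*Step 2. The pair $(T,\alpha/2)$ is good.*

For $j\ge0$ put $s_j=(2^j-1)\alpha/2$. The operators $T+s_jI-z$, with $z\in H$, are $2^{j-1}\alpha$-strongly monotone. For large $j$, independently of $z$, the mapping
$$x\mapsto m(x)+P_C\big((z-Tx)/s_j-m(x)\big)$$
is a contraction with constant $2L+\beta/s_j<1$. This is the projection argument of [7]. Its fixed point gives a nonrandom admissible pair with $f=0$. So $(T+s_jI-z,\,2^{j-1}\alpha)$ is good for all $z$. Step 1 carries this assertion from $j$ to $j-1$, and hence down to $j=0$.

*Step 3. A $\sqrt3L$-solution exists.*

Applying (16) to $T$ with $\lambda=\alpha$ gives $Q\ge-\mathbb E\|f\|^2/(4\alpha)$. By Step 2, for every $\delta>0$ some random admissible pair therefore satisfies
$$\tfrac34\,\mathbb E\|Tx+n\|^2\le2L^2\,\mathbb E\|n\|^2+\delta.$$
Suppose that $\|Tx+n\|^2>3L^2\|n\|^2$ for all admissible pairs. Then $\mathbb E\|Tx+n\|^2\le12\delta$. So along some sequence of admissible pairs, $Tx+n\to0$ and $n\to0$. By Lemma 2.1, $T$ vanishes at a point $x\in D$. The pair $(x,0)$ contradicts the supposition.

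Hence $\|Tx+n\|\le\sqrt3L\|n\|$ for some admissible pair. If $n=0$, then $Tx=0$. Otherwise (5) shows that $-Tx$ is within $\sqrt3L\|Tx\|$ of the ray through $n$. In either case $x$ is a $\sqrt3L$-solution.

*Step 4. Unbounded $C$.*

Fix $x_0\in D$, put $z_0=x_0-m(x_0)$, and take $R>2\|Tx_0\|/\alpha$. Apply Step 3 to $C\cap(z_0+RB)$ to obtain a point $x$, and put $z=x-m(x)$. If $\|z-z_0\|<R$, we are done.

Otherwise let $u=(z-z_0)/R$. The sum rule for normal cones gives $n\in\mathcal N_C(z)$ and $\tau\ge0$ such that
$$f=Tx+n+\tau u\quad\text{satisfies}\quad\|f\|\le\sqrt3L\|Tx\|.$$
Since $\|x-x_0\|\ge R/2$, we have $\langle Tx,x-x_0\rangle\ge0$. By (5), the angle between $u$ and $x-x_0$ is at most $\arcsin L$. Hence $\langle Tx,u\rangle\ge-L\|Tx\|$. Also $\langle n,u\rangle\ge0$, so
$$-L\|Tx\|\le\langle Tx+n,u\rangle\le\langle f,u\rangle.$$
The vectors $Tx+n$ and $f$ have the same component orthogonal to $u$. Therefore
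$$\|Tx+n\|^2\le\|f\|^2+L^2\|Tx\|^2\le4L^2\|Tx\|^2.$$

(ii) Write $H=E\times E$, put $\alpha=L/\ell_0$, and define
$$C=B\times\{0\},\qquad m(v,w)=(0,-\alpha h_0(P_Bv)),\qquad T(v,w)=(\alpha v+w,\ \alpha w-v).$$
Then $m$ is $L$-Lipschitz, and $T$ has condition number $\sqrt{1+\alpha^2}/\alpha\le2\ell_0/L\le\kappa$.

A point $x\in D$ has the form $(v,-\alpha h_0(v))$ with $v\in B$. There $\|Tx\|\le1+\alpha^2\le2$, and the normal cone is $\mathcal N_B(v)\times E$. Since $\langle b,v-h_0(v)\rangle\ge0$ for $b\in\mathcal N_B(v)$, inequality (6) gives
$$\rho(x)=\alpha\|v-h_0(v)\|\ge\alpha\delta_0\ge\frac{\delta_0L}{2\ell_0}\|Tx\|.$$
In particular $Tx\ne0$, and the assertion follows. ∎

## 4. CONCLUDING REMARKS

Under (2) and (3) alone, a quasivariational inequality in an infinite-dimensional Hilbert space need not have an exact solution. Theorems 3.3 and 3.4 determine, up to absolute constants, how large a ball the set-valued term in (1) must contain to guarantee solvability: its relative radius is $\min\{1,L\sqrt{\log2\kappa}\}$. For a fixed small relative accuracy, the admissible Lipschitz constant is therefore of order $1/\sqrt{\log 2\kappa}$, whereas the contraction theory of exact solutions stops at $1/\kappa$. The logarithm disappears if the operator is a gradient or the constraint is a translate by an $L$-Lipschitz mapping.

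Only the constant in Theorem 3.1 is shown to be exact. For translates we have not determined the best residual in the range $1\le\kappa L<2\ell_0$, and the proof of Theorem 3.6 gives no iteration bound comparable to that of Theorem 3.5(i).
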